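\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\operatorname{br}}

\begin{document}
\title{The Kesten--Stigum bound for two unequal assortative communities\\ is tight exactly when $p(1-p)\ge 1/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sparse stochastic block model with two communities of relative sizes $p$ and $1-p$ and the same expected degree. In the assortative case we prove, at every finite degree, that the Kesten--Stigum bound is the information-theoretic threshold for community detection if and only if $p(1-p)\ge 1/6$. This dichotomy had been obtained in the limit of large degrees. We also show that, for a binary channel with positive second eigenvalue and $p(1-p)\ge1/6$, the Kesten--Stigum bound is the reconstruction threshold on every tree. The main tool is a new inequality: the larger of the $\chi^2$-informations of a binary-input channel under the priors $p$ and $1-p$ is subadditive over independent observations if and only if $p(1-p)\ge1/6$. In the disassortative case we prove that the bound is not tight when $p(1-p)<1/6$, and that it is tight in an explicit part of the remaining range, which contains all $p\in[0.36,0.64]$.
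\end{abstract}

\section{Introduction}

Community detection in a sparse random graph is a standard test case for the predictions of statistical physics about inference. We consider two communities of relative sizes $p\le 1/2$ and $1-p$. Each vertex carries a label $X_i$, normalized to have mean zero and variance one, and the edges are drawn independently with
\begin{equation}\label{eq:model}
\PP(i\sim j\mid \bX)=\frac dn\,(1+\theta X_iX_j).
\end{equation}
The expected degree is $d$ in both communities. The model is assortative when $\theta>0$, and the strength of the signal is $\lambda=d\theta^2$. Above the Kesten--Stigum bound $\lambda=1$, the communities can be partially recovered in polynomial time \cite{AS}. The question is whether anything can be recovered below it with unlimited computation. When this happens, the model is expected to have a phase where detection is possible but hard \cite{DKMZ}.

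For $p=1/2$ the threshold is $\lambda=1$ at every degree \cite{MNS1,Mas,MNS2}, whereas very unbalanced communities can be detected below it \cite{BMNN}. Lelarge and Miolane \cite{LM} computed the threshold $\lambda_c(p)$ in the limit $d\to\infty$ by comparing \eqref{eq:model} with a Gaussian matrix model. Their phase diagram, see also \cite{BDMKLZ,CLM}, changes nature at
$$
p^*=\frac12-\frac1{2\sqrt3}\approx0.211,\qquad\text{that is,}\qquad p^*(1-p^*)=\frac16 .
$$
One has $\lambda_c(p)=1$ for $p\ge p^*$ and $\lambda_c(p)<1$ for $p<p^*$. In that limit the problem is governed by a scalar equation. At a fixed degree the order parameter is a probability distribution. The descriptions of the mutual information in \cite{CKPZ,DM} involve a functional on a space of measures, and they do not tell for which $p$ the threshold equals $1$.

The same question has a longer history on trees. For the symmetric binary channel, the bound of Kesten and Stigum \cite{KS} is the reconstruction threshold \cite{BRZ,EKPS}. Mossel \cite{Mos} showed that this fails for very asymmetric channels, and Borgs, Chayes, Mossel and Roch \cite{BCMR} showed that it remains true for nearly symmetric ones. Using the method of Sly \cite{Sly}, Liu and Ning \cite{LN} proved on regular trees that the bound is not tight for $p<p^*$, and that it is tight for $p>p^*$ when the degree is large enough depending on $p$. The cavity expansions of Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ} predict that $p^*$ is the critical value at every degree. For models with more states, see \cite{MSS} (three and four states, large degree) and \cite{OAI} (three symmetric states, every degree).

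In this paper we prove this prediction in the assortative case. For $p\ge p^*$, the Kesten--Stigum bound is the exact threshold on every tree and in the block model at every degree. For $p<p^*$, the block model can always be solved strictly below it. In the disassortative case the second statement still holds, and we prove the first one under an explicit additional condition.

Our results are stated in the next section. Section~\ref{sec:ineq} proves the information inequality on which they rest, Section~\ref{sec:tree} treats trees, and Section~\ref{sec:sbm} treats the block model.

\section{Main results}

Throughout the paper $p\in(0,1/2]$, and
$$
a=\sqrt{\frac{1-p}{p}},\qquad b=\frac1a,\qquad s=a-b .
$$
The prior $P_0$ gives mass $p$ to $a$ and mass $1-p$ to $-b$. If $X\sim P_0$, then $\E X=0$, $\E X^2=1$ and $\E X^3=s$. Since $s^2=\frac1{p(1-p)}-4$, the condition $p\ge p^*$ is equivalent to $s^2\le2$. We always assume that $-b^2<\theta<1$ and $\theta\neq0$. In particular $1+\theta xx'>0$ for all labels $x,x'$.

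\subsection{Community detection at a fixed degree}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_0$, and let $\bG$ be drawn according to \eqref{eq:model}. The parameters $p,\theta,d$ are fixed and $n\to\infty$. We write $\bv.\bX=\frac1n\sum_iv_iX_i$.

\begin{definition}[Solvability]
An estimator is a function $\bv(\bG)\in[-1,1]^n$, which may use auxiliary randomness. Community detection is solvable if some estimator satisfies $\liminf_n\E|\bv.\bX|>0$.
\end{definition}

By randomized rounding, this amounts to finding a bipartition that is correlated with the communities. Deleting edges at random lowers $d$ without changing $\theta$, so solvability is monotone in $d$. We define
$$
\lambda_c(p,\theta)=\theta^2\,\inf\{d>0\mid\text{community detection is solvable}\}.
$$
Abbe and Sandon \cite{AS} proved that the problem is solvable in polynomial time when $d\theta^2>1$. Hence $\lambda_c(p,\theta)\le1$. As $\theta$ ranges over $(0,1)$, the Kesten--Stigum degree $\theta^{-2}$ takes every value larger than $1$.

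\begin{theorem}\label{th:sbm}
Let $\theta\in(0,1)$. Then $\lambda_c(p,\theta)=1$ if and only if $p\ge p^*$. More precisely:
\begin{itemize}
\item[(i)] If $p\ge p^*$ and $d\theta^2\le1$, then $\E[(\bv.\bX)^2]\to0$ for every estimator.
\item[(ii)] If $p<p^*$, there exist $\epsilon_0,c,C>0$, depending only on $p$ and $\theta$, with the following property. If $d\theta^2=1-\epsilon$ with $0<\epsilon<\epsilon_0$, then some estimator satisfies $|\bv.\bX|\ge c$ with probability tending to $1$. It can be computed with $e^{C\epsilon^2n}n^{O(1)}$ operations.
\end{itemize}
\end{theorem}

For $p\ge p^*$, community detection is therefore either impossible or solvable in polynomial time. For $p<p^*$, the region $\lambda_c(p,\theta)<\lambda<1$, which is conjectured to be hard, is never empty. We do not compute $\lambda_c(p,\theta)$ in that case.

\subsection{Reconstruction on trees}

Let $T$ be a locally finite tree with root $o$, and let $|v|$ be the depth of a vertex $v$. Draw $X_o\sim P_0$. A child of a vertex with label $x$ receives the label $x'$ with probability
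\begin{equation}\label{eq:M}
M(x,x')=P_0(x')(1+\theta xx'),
\end{equation}
independently along each edge. Every two-state transition matrix with positive entries has this form, with $\theta$ its second eigenvalue. Let
$$
\chi_k=\E\Big[\E\big[X_o\mid T,\,(X_v)_{|v|=k}\big]^2\Big],
$$
where the expectation also covers $T$ if the tree is random. We say that reconstruction is impossible if $\chi_k\to0$. The branching number $\br(T)$ of an infinite tree is the supremum of the $\beta>0$ such that $\inf_S\sum_{v\in S}\beta^{-|v|}>0$, where $S$ ranges over the finite sets that separate $o$ from infinity.

\begin{theorem}\label{th:tree}
Let $\theta\in(0,1)$ and $p\ge p^*$.
\begin{itemize}
\item[(i)] For every tree $T$ and every finite set $S$ of vertices,
\begin{equation}\label{eq:cut}
\E\Big[\E\big[X_o\mid (X_v)_{v\in S}\big]^2\Big]\le\sum_{v\in S}\theta^{2|v|}.
\end{equation}
In particular, reconstruction is impossible if $\br(T)\,\theta^2<1$.
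\item[(ii)] On a Galton--Watson tree with any offspring distribution of mean $d$, reconstruction is impossible if $d\theta^2\le1$.
\end{itemize}
\end{theorem}

Part (ii) includes regular trees. When $\br(T)\theta^2>1$, the linear estimator of \cite{EKPS} succeeds, because its analysis only uses $\E[X_uX_v]=\theta^{\operatorname{dist}(u,v)}$. Theorem~\ref{th:tree} thus gives the exact threshold. The condition $p\ge p^*$ is necessary, by \cite{LN} for regular trees, and by Theorem~\ref{th:sbm}(ii) and Proposition~\ref{prop:transfer} for Poisson trees.

\subsection{An inequality for binary-input channels}

A binary-input channel is a pair $W=(W_+,W_-)$ of probability measures on the same space. We write $W\otimes W'=(W_+\otimes W'_+,W_-\otimes W'_-)$ for two conditionally independent observations of the same input. For $\pi\in(0,1)$ and a compact interval $I\subset(0,1)$, define
$$
J_W(\pi)=\int\frac{(dW_+-dW_-)^2}{\pi\,dW_++(1-\pi)\,dW_-},\qquad \Phi_I(W)=\max_{\pi\in I}J_W(\pi).
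$$
The quantity $\pi(1-\pi)J_W(\pi)$ is the $\chi^2$-information between the input and the output under the prior $(\pi,1-\pi)$. The function $J_W$ is convex, so its maximum is attained at an endpoint of $I$.

\begin{definition}[Subadditive interval]
The interval $I$ is subadditive if
\begin{equation}\label{eq:sub}
\Phi_I(W\otimes W')\le\Phi_I(W)+\Phi_I(W')\qquad\text{for all channels }W,W',
\end{equation}
with strict inequality whenever $W'=W$, $W_+\neq W_-$ and $\log(dW_+/dW_-)$ is bounded.
\end{definition}

\begin{theorem}\label{th:sub}
If $p\ge p^*$, then $I=[p,1-p]$ is subadditive. If $p<p^*$, then \eqref{eq:sub} fails for this interval.
\end{theorem}

\subsection{The disassortative case}

\begin{theorem}\label{th:dis}
Let $-b^2<\theta<0$. If $p<p^*$, then the conclusion of Theorem~\ref{th:sbm}(ii) holds. If
\begin{equation}\label{eq:dis}
(1-2p)(1+|\theta|)\le\max\Big(\frac{1-|\theta|}{\sqrt3},\ \frac1{\sqrt5}\Big),
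\end{equation}
then the conclusions of Theorem~\ref{th:sbm}(i) and Theorem~\ref{th:tree} hold, with a factor $3/2$ on the right-hand side of \eqref{eq:cut}.
\end{theorem}

Condition \eqref{eq:dis} holds for each $p>p^*$ when $|\theta|$ is small enough. It holds for every admissible $\theta<0$ when $p\ge0.36$, since then $(1-2p)(1+b^2)=\frac{1-2p}{1-p}<\frac1{\sqrt5}$. We do not settle the case where $\theta<0$, $p\ge p^*$ and \eqref{eq:dis} fails.

\subsection{Proof techniques}

A standard way to rule out reconstruction is to find a measure of information that contracts along an edge and is subadditive at a vertex; see \cite{EKPS,KF,GP}. The $\chi^2$-information under the stationary prior contracts by exactly $\theta^2$. It is the quantity followed in \cite{BCMR}, and our Lemma~\ref{lem:merge} is a form of the merging identity used there. It is subadditive when $p=1/2$, but not for any other $p$.

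We repair this by following a second quantity, the $\chi^2$-information under the \emph{reversed} prior $1-p$. Any failure of subadditivity under the true prior is paid for by the difference between the two. This reduces to an inequality in two real variables, Proposition~\ref{prop:main}, which we prove by hand. For $\theta>0$, an edge moves every prior towards $p$. It therefore preserves $[p,1-p]$, and the maximum still contracts by $\theta^2$.

For $p<p^*$ we start from a second-order expansion of the tree recursion, as in \cite{Sly,LN,RSZ}. At distance $\epsilon$ below the bound, a fraction $O(\epsilon^2)$ of revealed labels is enough for a local algorithm to reach an overlap that does not vanish with $\epsilon$. We guess these labels, in the spirit of the Maxwell decoder \cite{MMU}, and we test the guesses on held-out edges, as in \cite{HS}. Holding out a fraction $\epsilon$ of the edges allows us to test $e^{c\epsilon n}$ guesses, which is more than we need.

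\section{Proof of the subadditivity inequality (Theorem~\ref{th:sub})}\label{sec:ineq}

\subsection{Channels and posterior means}

Identify the inputs $+$ and $-$ with the labels $a$ and $-b$. Let $X\sim P_0$, let $Y$ be the output of $W$, and let $m=\E[X|Y]$. This variable is centered and takes values in $[-b,a]$. Bayes' rule shows that the law of $Y$ given $X$ has density $1+Xm$ with respect to the law of $Y$. Since $p(1-p)(a+b)^2=1$, we get
\begin{equation}\label{eq:J}
p(1-p)\,J_W\big(p+r\sqrt{p(1-p)}\big)=\E\Big[\frac{m^2}{1+rm}\Big],\qquad -b<r<a .
\end{equation}
The values $r=0$, $r=s/2$ and $r=s$ correspond to the priors $p$, $1/2$ and $1-p$. We write $\chi(W)=\E[m^2]$ and
$$
V(x)=(a-x)(b+x)=1+sx-x^2 .
$$
On $[-b,a]$ we have $V(x)\ge0$ and $1+sx\ge b^2>0$.

For $x,y\in[-b,a]$, we use the notation
\begin{equation}\label{eq:not}
S=x+y,\qquad P=xy,\qquad Z=1+P,\qquad z=\frac{S+sP}{Z},\qquad e=s-z=\frac{s-S}{Z},\qquad K=Ze^2 .
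\end{equation}
Here $Z=\E[(1+Xx)(1+Xy)]$, and $z$ is the mean of $X$ under $P_0$ reweighted by $(1+Xx)(1+Xy)$. Thus $z\in[-b,a]$, and also $e\in[-b,a]$. The factor $Z$ vanishes only when $\{x,y\}=\{a,-b\}$. There we set $e=0$, so that $K$ is continuous on $[-b,a]^2$ and the relation $S=s-eZ$ always holds.

Now let $x$ and $y$ be \emph{independent} random variables, distributed as the posterior means of two channels $W_1$ and $W_2$. By Bayes' rule, the posterior mean $m$ of $W_1\otimes W_2$ satisfies
\begin{equation}\label{eq:bayes}
\E[f(m)]=\E[Zf(z)]
\end{equation}
for every bounded measurable $f$. We write $\chi_i=\chi(W_i)$.

\begin{lemma}\label{lem:merge}
$\chi(W_1\otimes W_2)=\chi_1+\chi_2+\E\big[x^2y^2\,(K(x,y)-2)\big]$.
\end{lemma}

\begin{proof}
We have $Zz^2=s^2Z-2s(s-S)+K$ and $K=(s-S)^2(1-P)+P^2K$. Since $x$ and $y$ are independent and centered,
$$
\E[s^2Z-2s(s-S)]=-s^2,\qquad \E[(s-S)^2]=s^2+\chi_1+\chi_2,\qquad \E[(s-S)^2P]=2\E[P^2].
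$$
The result follows from \eqref{eq:bayes}.
\end{proof}

Note that $K(0,0)=s^2$, which explains the condition $s^2\le2$. Also $K(-b,-b)=1+a^2>2$ when $p<1/2$. Taking $x$ and $y$ equal to $-b$ with small probability, and close to $0$ otherwise, shows that $\chi$ itself is then not subadditive.

\subsection{The main estimate}

For $x\in[-b,a]$, define
$$
\xi(x)=\frac{sx}{1+sx},\qquad \alpha(x)=\frac{1+3V(x)}{2(1+sx)} .
$$

\begin{proposition}\label{prop:main}
Assume that $s^2\le2$. For all $x,y\in[-b,a]$,
\begin{equation}\label{eq:main}
K(x,y)\le2-\xi(x)\alpha(y)-\xi(y)\alpha(x).
\end{equation}
The inequality is strict when $x=y\in(-b,0)$.
\end{proposition}

We first deduce Theorem~\ref{th:sub}, and prove the proposition in Section~\ref{sec:pointwise}.

\begin{proof}[Proof of Theorem~\ref{th:sub}]
Let $p\ge p^*$ and $I=[p,1-p]$. Put
$$
\chi_1'=\E\Big[\frac{x^2}{1+sx}\Big],\qquad \beta_1=\E[x^2\alpha(x)],
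$$
and define $\chi_2',\beta_2$ from $y$ in the same way. By \eqref{eq:J}, $p(1-p)\Phi_I(W_i)=\max(\chi_i,\chi_i')$.

We claim that $\beta_i\in[0,1]$. Let $\varphi=x^2/(1+sx)$. Then $V(x)=(1+sx)(1-\varphi)$, so $\varphi\in[0,1]$ and
$$
0\le x^2\alpha(x)=\tfrac12\varphi+\tfrac32\varphi(1-\varphi)(1+sx)\le\tfrac12+\tfrac38(1+sx).
$$
Since $\E x=0$, we obtain $0\le\beta_1\le7/8$, and likewise for $\beta_2$.

We have $\E[x^2\xi(x)]=\chi_1-\chi_1'$. Lemma~\ref{lem:merge} and Proposition~\ref{prop:main} therefore give
\begin{equation}\label{eq:convex}
\chi(W_1\otimes W_2)\le\big[(1-\beta_2)\chi_1+\beta_2\chi_1'\big]+\big[(1-\beta_1)\chi_2+\beta_1\chi_2'\big].
\end{equation}
Hence $J_{W_1\otimes W_2}(p)\le\Phi_I(W_1)+\Phi_I(W_2)$. Exchanging the two inputs of a channel replaces $J_W(\pi)$ by $J_W(1-\pi)$ and leaves $\Phi_I$ unchanged. So the same bound holds for $J_{W_1\otimes W_2}(1-p)$, and \eqref{eq:sub} follows.

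Suppose now that $W_1=W_2=W$, where $W_+\ne W_-$ and $\log(dW_+/dW_-)$ is bounded. The variable $x$ is centered and not identically zero, and its support is contained in $(-b,a)$. This support thus contains a point $t\in(-b,0)$. By continuity, \eqref{eq:main} is strict on a neighborhood of $(t,t)$, so \eqref{eq:convex} is strict. The same argument applies after exchanging the inputs. Thus $I$ is subadditive.

Finally, let $p<p^*$, and let $W$ be the binary symmetric channel with error probability $\frac12-\delta$. Both $J_W$ and $J_{W\otimes W}$ are symmetric about $1/2$, so $p(1-p)\Phi_I=\chi$ for these two channels. As $\delta\to0$ we have $x,y=O(\delta)$, and Lemma~\ref{lem:merge} gives
$$
\chi(W\otimes W)=2\chi(W)+(s^2-2+o(1))\chi(W)^2 .
$$
Since $s^2>2$, \eqref{eq:sub} fails for small $\delta>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:pointwise}

By continuity we may assume that $Z>0$. Let $L=(1+sx)(1+sy)=1+sS+s^2P$, which is positive. We have
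$$
L\big(\xi(x)\alpha(y)+\xi(y)\alpha(x)\big)=\tfrac s2\,(4S+6sP-3PS).
$$
So \eqref{eq:main} is equivalent to $\Delta\ge0$, where
\begin{equation}\label{eq:D1}
\Delta=2-s^2P+\tfrac32sPS-KL .
\end{equation}
We express $\Delta$ in the variables $e$ and $Z$. Substituting $P=Z-1$, $S=s-eZ$, $K=Ze^2$ and $L=1+s(s-e)Z$ gives
\begin{equation}\label{eq:D2}
\Delta=\Delta(e,Z)=2-\frac{s^2}2+\Big(\frac{s^2}2+\frac32se-e^2\Big)Z-se\Big(V(e)+\frac12\Big)Z^2 .
\end{equation}
Recall that $e\in[-b,a]$, so that $V(e)\ge0$.

\medskip
\noindent\textbf{Case 1: $e>0$.} We reduce to the diagonal $x=y$. Let $u=S/2\ge-b$. Then $s-2u=eZ>0$ and $Z\le1+u^2$. Consider the function $g(t)=e(1+t^2)+2t-s$. It satisfies
$$
g(-b)=(e-a)(1+b^2)\le0,\qquad g(u)=e(1+u^2-Z)\ge0 .
$$
It therefore has a zero $t\in[-b,u]$, and $t<s/2$. The equation $g(t)=0$ says that the point $(t,t)$ has the same value of $e$ as $(x,y)$. Moreover $eZ=s-2u\le s-2t=e(1+t^2)$, so that $0<Z\le1+t^2$.

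For this value of $e$, the polynomial \eqref{eq:D2} is concave in $Z$ and positive at $Z=0$. It remains to check its sign at $Z=1+t^2$. Evaluating \eqref{eq:D1} at $(t,t)$, we find
\begin{align}
(1+t^2)\,\Delta(e,1+t^2)&=(2-s^2t^2+3st^3)(1+t^2)-(s-2t)^2(1+st)^2\nonumber\\
&=(2-s^2)V(t)^2+t^2\Big[(2+s^2-3st)\,V(t)+s^2(2+st)\Big].\label{eq:diag}
\end{align}
Indeed, with $\eta=2-s^2$, both lines expand to
$$
\eta+2s\eta\,t+(2+3s^2-\eta^2)\,t^2+s(3-4\eta)\,t^3-5s^2t^4+3s\,t^5 .
$$
Every term of \eqref{eq:diag} is nonnegative, because $s^2\le2$, $V(t)\ge0$, $2+st>0$ and $2+s^2-3st\ge2-s^2/2>0$. Hence $\Delta\ge0$. If $x=y=t\in(-b,0)$, then $t^2V(t)>0$ and \eqref{eq:diag} is positive. This proves the strict inequality.

\medskip
\noindent\textbf{Case 2: $e\le0$.} Let $f=-e\ge0$. Dropping the nonnegative term $sfV(e)Z^2$ from \eqref{eq:D2}, we get
$$
\Delta\ge2-f^2Z+\frac{s^2}2(Z-1)+\frac{sf}2Z(Z-3).
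$$
We have two bounds on $f^2Z$. First, $V(x)+V(y)=Z(2+se-e^2Z)$ is nonnegative, so $f^2Z\le2-sf$. This gives
$$
\Delta\ge\frac s2(Z-1)\big(f(Z-2)+s\big),
$$
which is nonnegative for $Z\ge2$. Second, $V(e)\ge0$ means that $f^2\le1-sf$. This gives
$$
\Delta\ge2-Z+\frac s2(Z-1)(fZ+s),
$$
which is nonnegative for $1\le Z\le2$. For $Z<1$ we use $sf\le1$ and $s^2\le2$ in the last bound, and obtain $\Delta\ge2-Z-\frac32(1-Z)>0$. This proves Proposition~\ref{prop:main}.\qed

\subsection{A second family of subadditive intervals}

The following result is only used in the disassortative case.

\begin{proposition}\label{prop:half}
If $p(1-p)\ge1/5$, then $I=[p,1/2]$ is subadditive.
\end{proposition}

\begin{proof}
The bound at the endpoint $1/2$, including its strictness, is Theorem~\ref{th:sub} for the uniform prior. We treat the endpoint $p$. The assumption means that $s\le1$, and we may suppose that $\chi_1,\chi_2>0$. Put
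$$
\chi_1''=\E\Big[\frac{x^2}{1+sx/2}\Big],\qquad A_1=\frac{\E[x^2(s-x)]}{\chi_1}\in[-b,a],
$$
and define $\chi_2'',A_2$ from $y$. For $Z>0$, one checks that $K=1+(s-x)(s-y)-V(x)V(y)/Z$. By Lemma~\ref{lem:merge},
$$
\chi(W_1\otimes W_2)\le\chi_1+\chi_2+\chi_1\chi_2(A_1A_2-1),
$$
and the inequality is strict if $x$ and $y$ take values in $(-b,a)$. In view of \eqref{eq:J}, it suffices to show that
\begin{equation}\label{eq:half}
\chi_1\chi_2(A_1A_2-1)\le(\chi_1''-\chi_1)_++(\chi_2''-\chi_2)_+ .
\end{equation}

We may assume that $A_1A_2>1$. Since $b\le1$, both factors are then positive, and
$$
A_1A_2-1\le(A_1-1)_+A_2+(A_2-1)_+A_1 .
$$
Taking the expectation of $(x+b)(x-a/2)^2\ge0$ gives $\chi_1A_1\le a/4$, and likewise $\chi_2A_2\le a/4$. The inequality $1/(1+w)\ge1-w$ gives $\chi_i''-\chi_i\ge\frac s2(A_i-s)\chi_i$. So \eqref{eq:half} follows from
$$
\frac a4(A-1)\le\frac s2(A-s)\qquad\text{for }1\le A\le a .
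$$
Both sides are affine in $A$. At $A=1$ the inequality holds because $s\le1$. At $A=a$ it reads $a^3(a-1)\le2(a^2-1)$. This holds because $s\le 1$ gives $a^2\le a+1$, and hence $a^3\le2a+1$.
\end{proof}

\section{Non-reconstruction on trees, proof of Theorem~\ref{th:tree}}\label{sec:tree}

We prove Theorem~\ref{th:tree} together with the part of Theorem~\ref{th:dis} that concerns trees. Let $MW$ be the channel that applies the transition \eqref{eq:M} and then $W$. Since $M(a,a)=p+\theta(1-p)$ and $M(-b,a)=p(1-\theta)$, the definition of $J$ gives
$$
J_{MW}(\pi)=\theta^2J_W\big(p+\theta(\pi-p)\big).
$$
Call $I$ \emph{invariant} if it contains $p$ and is mapped into itself by $\pi\mapsto p+\theta(\pi-p)$. For such an interval,
\begin{equation}\label{eq:contract}
\Phi_I(MW)\le\theta^2\,\Phi_I(W).
\end{equation}

\begin{lemma}\label{lem:interval}
If $\theta>0$ and $p\ge p^*$, then $I=[p,1-p]$ is invariant and subadditive. If $\theta<0$ and \eqref{eq:dis} holds, then some interval $I\subset[p^*,1-p^*]$ is invariant and subadditive.
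\end{lemma}

\begin{proof}
The first statement follows from Theorem~\ref{th:sub}. For the second one, let $\rho=(1-2p)(1+|\theta|)$. In the coordinate $w=1-2\pi$, the map is $w\mapsto\rho-|\theta|w$, and its fixed point is $1-2p$.

If $\rho\le(1-|\theta|)/\sqrt3$, it preserves $[-1/\sqrt3,1/\sqrt3]$. We then take $I=[p^*,1-p^*]$ and apply Theorem~\ref{th:sub}. Otherwise $\rho\le1/\sqrt5$. The map preserves $[0,\rho]$, so we take $I=[\frac{1-\rho}2,\frac12]$. Since $(1-\rho^2)/4\ge1/5$, this interval is subadditive by Proposition~\ref{prop:half}.
\end{proof}

We fix such an interval and write $\Phi=\Phi_I$.

\subsection{General trees}

Let $W_v$ be the channel from $X_v$ to the labels of the vertices of $S$ in the subtree rooted at $v$. It is the product of the channels $MW_w$ over the children $w$ of $v$, and of the noiseless channel $\mathrm{id}$ if $v\in S$. By \eqref{eq:sub} and \eqref{eq:contract},
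$$
\Phi(W_v)\le\mathbf 1(v\in S)\,\Phi(\mathrm{id})+\theta^2\sum_{w\text{ child of }v}\Phi(W_w).
$$
We have $\Phi(W_v)=0$ when the subtree does not meet $S$. By induction,
$$
\chi(W_o)\le p(1-p)\,\Phi(W_o)\le p(1-p)\,\Phi(\mathrm{id})\sum_{v\in S}\theta^{2|v|}.
$$
Since $J_{\mathrm{id}}(\pi)=\frac1{\pi(1-\pi)}$, the prefactor equals $1$ when $I=[p,1-p]$. It is at most $3/2$ when $I\subset[p^*,1-p^*]$. This proves \eqref{eq:cut}.

If $S$ separates $o$ from infinity, the Markov property gives $\chi_k\le\chi(W_o)$ for all large $k$. When $\br(T)\theta^2<1$, the sum can be made arbitrarily small, so $\chi_k\to0$.

\subsection{Galton--Watson trees, including the critical case}

Let $N$ be the number of children of the root. Let $W_k$ be the channel from $X_o$ to the first $k$ generations of the tree and the labels at depth $k$, and put $U_k=MW_k$. The variable $N$ is observed and is independent of $X_o$, so $J_{W_{k+1}}=\E\big[J_{U_k^{\otimes N}}\big]$. Define
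$$
\Gamma(U)=2\Phi(U)-\Phi(U\otimes U)\ge0 .
$$
We apply \eqref{eq:sub}, keeping the first two children together when $N\ge2$. This gives
\begin{equation}\label{eq:gw}
\Phi(W_{k+1})\le d\,\Phi(U_k)-\PP(N\ge2)\,\Gamma(U_k)\le d\theta^2\,\Phi(W_k)-\PP(N\ge2)\,\Gamma(U_k).
\end{equation}
If $d\theta^2<1$, then $\Phi(W_k)\to0$.

Suppose that $d\theta^2=1$. Then $d>1$, so $\PP(N\ge2)>0$. By \eqref{eq:gw}, $\Phi(W_k)$ is non-increasing and $\Gamma(U_k)\to0$. The entries of $M$ are positive, so the likelihood ratios of the channels $U_k$ lie in a fixed compact subset of $(0,\infty)$. Along a subsequence, their laws under the input $-$ converge weakly. The limit has mean one and thus defines a channel $U$ with bounded log-likelihood ratio.

For each $\pi$, both $J_{U_k}(\pi)$ and $J_{U_k\otimes U_k}(\pi)$ are expectations of continuous functions of one or two independent likelihood ratios. Hence $\Gamma(U)=0$. By the strictness in the definition of a subadditive interval, $U_+=U_-$. So $\Phi(U_k)\to0$ along the subsequence. Since $\Phi(W_{k+1})\le d\,\Phi(U_k)$, monotonicity gives $\Phi(W_k)\to0$.

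In both cases $\chi_k\le p(1-p)\Phi(W_k)\to0$.\qed

\section{Application to the stochastic block model}\label{sec:sbm}

We now prove Theorem~\ref{th:sbm} and the remaining statements of Theorem~\ref{th:dis}. The arguments of this section hold for both signs of $\theta$.

We use the standard local convergence of the block model; see \cite{MNS1,BLM}. For fixed $k$, the labelled balls of radius $k$ around two uniformly chosen vertices converge in total variation to two independent copies of the first $k$ generations of the Poisson$(d)$ Galton--Watson tree, labelled according to \eqref{eq:M}. In particular, the empirical average of a bounded function of these balls converges in probability.

\subsection{From the tree to the graph: proof of Theorem~\ref{th:sbm}(i)}

The next proposition follows an argument of \cite{MNS1}; see also \cite{CLM,MSS}. We include the short proof.

\begin{proposition}\label{prop:transfer}
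Let $\chi_k$ be defined on the Poisson$(d)$ Galton--Watson tree. For every estimator and every $k\ge1$,
$$
\limsup_{n\to\infty}\E[(\bv.\bX)^2]\le\sqrt{\chi_k}.
$$
\end{proposition}

\begin{proof}
Fix a vertex $u$. Let $B$ and $B^+$ be the balls of radius $k-1$ and $k$ around $u$. Let $\mathcal F_u$ be generated by $\bG$ and the labels outside $B$. Given $\mathcal F_u$, the law of the labels $(x_i)_{i\in B}$ is proportional to
$$
\prod_{i\in B}P_0(x_i)\ \prod_{i\sim j}(1+\theta x_ix_j)\ \prod_{i\not\sim j}\Big(1-\frac dn(1+\theta x_ix_j)\Big).
$$
Here the last two products run over the pairs that meet $B$, and $x_j=X_j$ for $j\notin B$. Uniformly in $(x_i)_{i\in B}$, the logarithm of the last product is
$$
-d|B|+O\Big(\frac{|B|}n\Big|\sum_{j=1}^nX_j\Big|+\frac{|B^+|^2}n\Big),
$$
and the error term tends to $0$ in probability. When $B^+$ is a tree, the first two products give the posterior distribution on this tree given the labels at depth $k$. By local convergence, $\E\big[\E[X_u|\mathcal F_u]^2\big]\to\chi_k$.

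For $w\ne u$, the variable $X_w\mathbf 1(w\notin B)$ is $\mathcal F_u$-measurable. Therefore
$$
\E[v_uv_wX_uX_w]\le\E\big[|X_w|\,|\E[X_u|\mathcal F_u]|\big]+a^2\,\PP(w\in B)\le\sqrt{\chi_k}+o(1).
$$
By symmetry, the $o(1)$ does not depend on $(u,w)$. Averaging over $u$ and $w$ gives the result.
\end{proof}

Theorem~\ref{th:sbm}(i), and its analogue under \eqref{eq:dis}, follow from Section~\ref{sec:tree} by letting $k\to\infty$. For fixed $k$, $\chi_k$ is continuous in $d$. So in these cases the best achievable overlap also tends to $0$ as $d\theta^2\downarrow1$: the transition is continuous.

\subsection{Revealing a small fraction of the labels}

From now on $p<p^*$, so that $\kappa=(s^2-2)/2$ is positive. The letter $C$ denotes constants that depend only on $p$ and $\theta$.

On the Poisson$(d)$ tree, reveal each label independently with probability $h$. Let $m_k$ be the posterior mean of $X_o$ given the tree and the revealed labels at depths $0,\dots,k$. Put $q_k=\E[m_k^2]=\E[m_kX_o]$. This sequence is non-decreasing and $q_0=h$.

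\begin{proposition}\label{prop:escape}
There exists $c_0=c_0(p,\theta)>0$ with the following property. If $d\theta^2=1-\delta$ with $0<\delta\le1/2$, and if $h=5\delta^2/\kappa\le1$, then $q_k>c_0$ for some $k$.
\end{proposition}

\begin{proof}
For a channel $W$, let $\tau(W)=\E|m|^3$ and $\zeta(W)=\E[m^4]$. By the Cauchy--Schwarz inequality, $\tau\le\sqrt{\chi\zeta}$.

\medskip
\noindent\textbf{Step 1: two observations.} The function $K$ is bounded and is smooth near the origin, so $|K(x,y)-s^2|\le C(|x|+|y|)$. By Lemma~\ref{lem:merge},
\begin{equation}\label{eq:two}
\big|\chi(W_1\otimes W_2)-\chi_1-\chi_2-2\kappa\chi_1\chi_2\big|\le C\big(\tau(W_1)\chi_2+\chi_1\tau(W_2)\big).
\end{equation}
From \eqref{eq:not} we have $z=S+Pe=S+P(s-S)-P^2e$. Since $e$ is bounded,
$$
Zz^4\le(1+P)\big(S+P(s-S)\big)^4+CP^2 .
$$
The polynomial $(1+P)(S+P(s-S))^4$ equals $x^4+y^4$ plus monomials divisible by $xy$. Those of degree one in $x$ or in $y$ have mean zero, and the others are bounded by $CP^2$. By \eqref{eq:bayes},
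\begin{equation}\label{eq:four}
\zeta(W_1\otimes W_2)\le\zeta(W_1)+\zeta(W_2)+C\chi_1\chi_2 .
\end{equation}

\noindent\textbf{Step 2: one generation.} Let $\zeta_k=\E[m_k^4]$, and let $U$ be the channel obtained by applying $M$ and then the observation that defines $m_k$. Its posterior mean is distributed as $\theta m_k$, so $\chi(U)=\theta^2q_k$ and $\zeta(U)=\theta^4\zeta_k$.

Since $\chi\le1$ and $K$ is bounded, Lemma~\ref{lem:merge} gives $\chi(U^{\otimes j})\le Cjq_k$. Inserting this bound in Lemma~\ref{lem:merge} and in \eqref{eq:four}, we get
$$
|\chi(U^{\otimes j})-j\theta^2q_k|\le Cj^2q_k^2,\qquad \zeta(U^{\otimes j})\le j\theta^4\zeta_k+Cj^2q_k^2 .
$$
In particular $\tau(U^{\otimes j})\le Cj^{3/2}q_k^{1/2}(\zeta_k+q_k^2)^{1/2}$. Adding the observations one at a time and using \eqref{eq:two}, we obtain
$$
\chi(U^{\otimes j})\ge j\theta^2q_k+\kappa j(j-1)\theta^4q_k^2-Cj^3q_k^{3/2}(\zeta_k+q_k^2)^{1/2}.
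$$
The root is revealed with probability $h$. Otherwise we observe $U^{\otimes N}$, where $N$ is Poisson with mean $d\le\theta^{-2}$. With $\lambda=1-\delta$, it follows that
\begin{align*}
\zeta_{k+1}&\le\theta^2\zeta_k+C(h+q_k^2),\\
q_{k+1}&\ge h+\lambda q_k+\kappa\lambda^2q_k^2-Chq_k-Cq_k^{3/2}(\zeta_k+q_k^2)^{1/2}.
\end{align*}

\noindent\textbf{Step 3: the limit.} We have $\zeta_0\le Ch$ and $\theta^2<1$, and $q_k$ is non-decreasing. So the first inequality gives $\zeta_k\le C(h+q_k^2)$. By the second one, $q=\lim_kq_k>0$ satisfies
$$
\delta q\ge h+\frac\kappa4q^2-C\sqrt q\,(h+q^2).
$$
Choose $c_0$ such that $C\sqrt{c_0}\le\min(1/2,\kappa/8)$. If $q\le c_0$, then
$$
\delta q\ge\frac h2+\frac\kappa8q^2\ge\frac{\sqrt{h\kappa}}2\,q=\frac{\sqrt5}2\,\delta q ,
$$
which is impossible. Hence $q>c_0$.
\end{proof}

\subsection{Guessing the revealed labels: proof of Theorem~\ref{th:sbm}(ii)}

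Let $d\theta^2=1-\epsilon$ with $\epsilon>0$ small, and set
$$
d'=\frac{1-2\epsilon}{\theta^2},\qquad d''=d-d'=\frac\epsilon{\theta^2},\qquad h=\frac{20\epsilon^2}\kappa .
$$
Let $k$ be given by Proposition~\ref{prop:escape} for the degree $d'$ and $\delta=2\epsilon$. The estimator is defined as follows.

\begin{enumerate}
\item Put each edge of $\bG$ independently in $\bG'$ with probability $d'/d$, and in $\bG''$ otherwise. Put each vertex independently in a set $R$ with probability $h$. If $|R|>2hn$, output $0$.
\item For each guess $\sigma\in\{a,-b\}^R$ and each vertex $i$, let $m_i^\sigma$ be the tree posterior mean computed on the ball of radius $k$ around $i$ in $\bG'$, treating $\sigma$ as revealed labels. Set $m_i^\sigma=0$ if this ball is not a tree. Define
$$
v_i^\sigma=\frac1{a+b}\Big(m_i^\sigma-\frac1n\sum_{j=1}^nm_j^\sigma\Big)\in[-1,1].
$$
\item Output a vector $\bv^\sigma$ that maximizes the score
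$$
\Psi(\sigma)=\frac2{d''\theta n}\sum_{\{i,j\}\in\bG''}v_i^\sigma v_j^\sigma .
$$
\end{enumerate}

This takes $2^{2hn}n^{O(1)}$ operations, and $|R|\le2hn$ with probability tending to $1$.

The graph $\bG'$ follows the model \eqref{eq:model} with degree $d'$. Let $\sigma^*$ be the correct guess and let $c_1=c_0/(a+b)$. By local convergence, $\bv^{\sigma^*}.\bX$ converges in probability to $q_k/(a+b)>c_1$.

Now condition on $(\bX,\bG',R)$, which determines all the vectors $\bv^\sigma$. The pairs $\{i,j\}\notin\bG'$ belong to $\bG''$ independently, with probabilities $\frac{d''}n(1+\theta X_iX_j)+O(n^{-2})$. We may assume that $\bG'$ has $O(n)$ edges. Since $\sum_iv_i^\sigma=0$, the conditional mean of $\Psi(\sigma)$ is then $(\bv^\sigma.\bX)^2+o(1)$, uniformly in $\sigma$.

The sum in the score has independent terms bounded by $1$, and its variance is at most $(1+a^2)d''n$ for large $n$. By Bernstein's inequality, for large $n$,
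$$
\PP\Big(\big|\Psi(\sigma)-(\bv^\sigma.\bX)^2\big|>\frac{c_1^2}4\ \Big|\ \bX,\bG',R\Big)\le2e^{-c_2\epsilon n},
$$
where $c_2>0$ depends only on $p$ and $\theta$. There are at most $2^{40\epsilon^2n/\kappa}$ guesses. If $\epsilon$ is smaller than some $\epsilon_0(p,\theta)>0$, a union bound shows that all the scores are accurate to within $c_1^2/4$, with probability tending to $1$. The output $\bv$ then satisfies
$$
(\bv.\bX)^2\ge(\bv^{\sigma^*}.\bX)^2-\frac{c_1^2}2\ge\frac{c_1^2}2
$$
with probability tending to $1$. This completes the proofs of Theorems~\ref{th:sbm} and~\ref{th:dis}.\qed

\end{document}
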